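# A Short Drift Analysis of Stochastic Mirror Descent for MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Sidford proved that primal-dual stochastic mirror descent finds an expected $\epsilon$-optimal policy of a Markov decision process with $A$ state-action pairs from $O(t_{\rm mix}^2A\epsilon^{-2}\log A)$ samples in the mixing average-reward case, and from $O((1-\gamma)^{-4}A\epsilon^{-2}\log A)$ samples in the discounted case. We give a short, self-contained proof of both theorems, for the same algorithm and under the same assumptions. The proof keeps track of the amount that projection cuts off the value iterates. One potential function bounds this overflow together with the loss in reward, and the overflow bounds the violation of the flow constraints. No Bellman equation, duality theorem, ghost iterate or data-dependent comparator is needed.

## 1 Introduction

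A basic task in reinforcement learning is to find a near-optimal policy of a Markov decision process (MDP) from sampled transitions. Jin and Sidford [1] showed that stochastic mirror descent (SMD) does this for both average-reward MDPs (AMDPs) and discounted MDPs (DMDPs), with a sample count nearly linear in the number of state-action pairs.

Their proof bounds the duality gap of a saddle-point problem, then converts the gap into a policy guarantee using linear programming duality. The shortest alternative we know, due to Cheng et al. [2] and used for AMDPs by Neu and Okolo [3], evaluates the gap at the value vector of the output policy. Both routes compare the iterates with a vector that depends on the whole run, and both need a further argument to handle that dependence.

In this paper we analyze the algorithm without any such comparison. The value vector of a policy never appears.

### 1.1 Problem Setup

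An MDP has a finite state set $\mathcal S$, a nonempty finite action set at each state, and a discount factor $\gamma\in(0,1]$. We use the following notation.

- $\mathcal A$ is the set of state-action pairs, $S=|\mathcal S|$ and $A=|\mathcal A|\ge S$. We assume $A\ge2$, since otherwise there is only one policy.
- $P\in\mathbb R^{\mathcal A\times\mathcal S}$ has as its row $(i,a)$ the next-state distribution $p_{i,a}$. The matrix $\hat I$ has as its row $(i,a)$ the basis vector $e_i$.
- $r\in[0,1]^{\mathcal A}$ is the reward vector.
- $q\in\Delta^{\mathcal S}$ is the initial distribution, where $\Delta^X$ denotes the probability simplex on $X$.

A *sample* is one draw from $p_{i,a}$ for a pair of our choice. A policy $\pi$ assigns a distribution $\pi_i$ over actions to each state $i$. It induces a transition matrix $P^\pi$ and a reward vector $r^\pi\in[0,1]^{\mathcal S}$. Its value is

$$
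\bar v^\pi=\sum_{s\ge0}\gamma^s q^\top(P^\pi)^s r^\pi\quad(\text{DMDP},\ \gamma<1),
\qquad
\bar v^\pi=\lim_{n\to\infty}\frac1n\sum_{s=0}^{n-1}q^\top(P^\pi)^s r^\pi\quad(\text{AMDP},\ \gamma=1).
$$

Let $\bar v^*=\sup_\pi\bar v^\pi$. A randomly produced policy $\pi$ is *expected $\epsilon$-optimal* if $\mathbb E\,\bar v^\pi\ge\bar v^*-\epsilon$. For AMDPs we make the mixing assumption of [1].

**Assumption A.** Every policy $\pi$ has a stationary distribution $\nu^\pi$ and an integer $1\le m\le t_{\rm mix}$ such that $\|((P^\pi)^\top)^m x-\nu^\pi\|_1\le\frac12$ for all $x\in\Delta^{\mathcal S}$.

### 1.2 Main Results

Algorithm 1 is the method of [1] with explicit constants. As in the analysis there, $\mu_0$ is uniform.

> **Algorithm 1: SMD for mixing AMDPs and DMDPs [1]**
>
> **Input:** $M\ge1$, a step size $\eta\in(0,1]$, and any $v_0\in[-2M,2M]^{\mathcal S}$.
>
> **Set** $\beta=\eta/(25M^2A)$ and $T=\lceil25M^2A(1+\log A)\,\eta^{-2}\rceil$. Let $\mu_0$ be uniform on $\mathcal A$.
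>
> **For** $t=0,\dots,T-1$, using fresh randomness:
>
> 1. Draw $(i,a)\sim\mu_t$, $j\sim p_{i,a}$ and $i'\sim q$. Put $g_t=(1-\gamma)e_{i'}+\gamma e_j-e_i$.
> 2. Draw a new $(i,a)$ uniformly and $j\sim p_{i,a}$. Put $h_t=A\,(v_{t,i}-\gamma v_{t,j}-r_{i,a})\,e_{i,a}$.
> 3. Obtain $v_{t+1}$ by clipping each entry of $v_t-\eta g_t$ to $[-2M,2M]$.
> 4. For $k\in\mathcal A$ put $\mu_{t+1,k}=\mu_{t,k}e^{-\beta h_{t,k}}/Z_t$, where $Z_t=\sum_k\mu_{t,k}e^{-\beta h_{t,k}}$.
>
> **Return** $\bar\mu=\frac1T\sum_{t=1}^T\mu_t$ and the policy $\pi_i(a)=\bar\mu_{i,a}/\sum_{a'}\bar\mu_{i,a'}$.

We prove the two main theorems of [1].

**Theorem 1.** *For an AMDP satisfying Assumption A and $\epsilon\in(0,1)$, Algorithm 1 with $M=2t_{\rm mix}$ and $\eta=\epsilon/4$ returns an expected $\epsilon$-optimal policy using $O(t_{\rm mix}^2A\epsilon^{-2}\log A)$ samples.*

**Theorem 2.** *For a DMDP and $\epsilon\in(0,1)$, Algorithm 1 with $M=(1-\gamma)^{-1}$ and $\eta=(1-\gamma)\epsilon/4$ returns an expected $\epsilon$-optimal policy using $O((1-\gamma)^{-4}A\epsilon^{-2}\log A)$ samples.*

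The further results of [1], on general $\ell_\infty$-$\ell_1$ games and constrained MDPs, are neither used nor reproved here. Table 1 compares the proofs.

| Analysis | Comparator for $v_t$ | Control of sampling noise | Conversion to a policy |
|---|---|---|---|
| Jin and Sidford [1] | optimal value vector and maximizer of the gap | two ghost sequences, four regret bounds | strong duality and the norm of an inverse matrix |
| Cheng et al. [2] (DMDP) | value vector of the output policy | concentration uniform over comparators | gap identity from the Bellman equation |
| Neu and Okolo [3] (AMDP, regularized SMD) | bias vector of the output policy | ghost sequences | as in [2] |
| **This paper** | none | variance of one martingale | $\ell_1$ contraction |

**Table 1.** Ingredients of stochastic primal-dual analyses for MDPs.

### 1.3 Technique Overview

We view $v_t$ as a vector of finite buffers, one per state, which accumulate the sampled imbalance between outflow and inflow. Clipping discards whatever does not fit. We call the discarded amount the *overflow*. The proof has three steps.

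1. **Overflow costs potential (Lemma 2).** A buffer overflows only at $\pm2M$, so clipping lowers $\|v\|_2^2$ by at least a fixed multiple of the $\ell_1$ norm of the overflow. When we add the entropy potential for $\mu$, the terms coupling $v$ and $\mu$ cancel.
2. **Imbalance is mostly overflow (Lemma 3).** The total imbalance is the change in the buffers, plus the overflow, plus a martingale.
3. **Small imbalance implies near-stationarity (Lemma 4).** A point that a contraction barely moves is close to its fixed point.

### 1.4 Related Work

#### 1.4.1 On Solving MDPs

The algorithm of [1] builds on Wang's primal-dual method [4]. The analyses closest to ours in scope are [2, 3]. They also address matters we do not: [2] gives high-probability bounds, and [3] needs no prior bound on the bias.

Bas-Serrano and Neu [5, Lemma 8] showed that the rounding loss is at most the mixing time times the $\ell_1$ flow violation, and used this for mirror prox with exact gradients. Our third step is a form of that known fact. We prove it by the contraction argument familiar from Markov chain perturbation theory [6].

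Other algorithms attain better sample complexities; see [7] for DMDPs and [8, 9] for AMDPs. Those results do not give guarantees for Algorithm 1.

#### 1.4.2 On Drift Methods

Reading multipliers as queues and bounding the drift of their squared norm is Neely's drift-plus-penalty method [10]. In [11] he applies it to the balance equations of an MDP, using unclipped queues and a Lagrange multiplier assumption. Clipped multipliers are treated as queues in [12], and the overflow is the usual reflection term of projected stochastic approximation [13]. Our entropy calculation is the standard one for exponential weights [14].

Our contribution is to charge the overflow of Algorithm 1 to the potential, and to show that this replaces its saddle-point analysis.

## 2 Preliminaries

Fix a policy $\pi$ and let $Q=\gamma(P^\pi)^\top$, so that $\|Qx\|_1\le\gamma\|x\|_1$ for all $x$.

**State distributions.** For an AMDP, take $m$ from Assumption A. If the entries of $x$ sum to zero, then

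$$
\|Q^mx\|_1=\Big\|\sum_i x_i\,(Q^me_i-\nu^\pi)\Big\|_1\le\tfrac12\|x\|_1. \tag{1}
$$

Applying this repeatedly to $q-\nu^\pi$ shows that $Q^sq\to\nu^\pi$. For a DMDP, define $\nu^\pi=(1-\gamma)\sum_{s\ge0}Q^sq\in\Delta^{\mathcal S}$. In both cases

$$
\nu^\pi=(1-\gamma)q+Q\nu^\pi,\qquad \langle r^\pi,\nu^\pi\rangle=\kappa\,\bar v^\pi, \tag{2}
$$

where $\kappa=1$ for AMDPs and $\kappa=1-\gamma$ for DMDPs.

**Flow imbalance.** The *imbalance* of $\mu\in\Delta^{\mathcal A}$ is the affine function

$$
b(\mu)=(1-\gamma)q+(\gamma P-\hat I)^\top\mu .
$$

For $\lambda\in\Delta^{\mathcal S}$, let $\lambda\circ\pi\in\Delta^{\mathcal A}$ have entries $\lambda_i\pi_i(a)$. By the definitions and (2),

$$
\langle r,\lambda\circ\pi\rangle=\langle r^\pi,\lambda\rangle,\qquad
b(\lambda\circ\pi)=(1-\gamma)q+Q\lambda-\lambda=(Q-I)(\lambda-\nu^\pi). \tag{3}
$$

## 3 Stochastic Mirror Descent Analysis

In this section we show that $\bar\mu$ has high reward even after paying a penalty for its imbalance. Mixing plays no role here.

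**Theorem 3.** *For any fixed $\mu^*\in\Delta^{\mathcal A}$ with $b(\mu^*)=0$, the output of Algorithm 1 satisfies*

$$
\mathbb E\big[\langle r,\mu^*-\bar\mu\rangle+2M\|b(\bar\mu)\|_1\big]\le4\eta .
$$

For the analysis only, we also run iteration $t=T$. We write $\mathbb E_t$ for expectation conditioned on all draws before iteration $t$. These draws determine $v_t$ and $\mu_t$. We begin with the moments of the estimators.

**Lemma 1.** *For every $t$ and every $k\in\mathcal A$,*

$$
\mathbb E_tg_t=b(\mu_t),\qquad\|g_t\|_2^2\le2,
$$

$$
\mathbb E_th_t=(\hat I-\gamma P)v_t-r,\qquad\beta|h_{t,k}|\le1,\qquad\beta\,\mathbb E_th_{t,k}^2\le\eta .
$$

*Proof.* Both means follow directly from the sampling rules. The vector $g_t$ is a difference $x-y$ of probability vectors, so $\|g_t\|_2^2\le\|x\|_2^2+\|y\|_2^2\le2$. The entry $h_{t,k}$ has magnitude at most $(4M+1)A\le5MA$ and is nonzero with conditional probability at most $1/A$. Hence $\beta|h_{t,k}|\le\eta/(5M)\le1$ and $\beta\,\mathbb E_th_{t,k}^2\le25\beta M^2A=\eta$. ∎

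Define the *overflow* $o_t\in\mathbb R^{\mathcal S}$ by

$$
v_t-\eta g_t=v_{t+1}+\eta\,o_t. \tag{4}
$$

Define the potential

$$
\Phi_t=\frac{\|v_t\|_2^2}{2\eta}+\frac{H_t}{\beta},\qquad H_t=\sum_{k\in\mathcal A}\mu_k^*\log\frac1{\mu_{t,k}} .
$$

It is finite and nonnegative because $0<\mu_{t,k}\le1$. The next lemma shows that it pays for both lost reward and overflow.

**Lemma 2 (Drift).** *For every $t$,*

$$
\langle r,\mu^*-\mu_t\rangle+2M\,\mathbb E_t\|o_t\|_1\le\Phi_t-\mathbb E_t\Phi_{t+1}+2\eta .
$$

*Proof.* Whenever $o_{t,i}\ne0$, clipping sets $v_{t+1,i}=2M\operatorname{sign}(o_{t,i})$. Thus $\langle v_{t+1},o_t\rangle=2M\|o_t\|_1$. Taking squared norms in (4) gives

$$
\|v_{t+1}\|_2^2+4M\eta\|o_t\|_1\le\|v_t-\eta g_t\|_2^2\le\|v_t\|_2^2-2\eta\langle g_t,v_t\rangle+2\eta^2 .
$$

Dividing by $2\eta$ and applying $\mathbb E_t$, we get

$$
\frac{\mathbb E_t\|v_{t+1}\|_2^2-\|v_t\|_2^2}{2\eta}+2M\,\mathbb E_t\|o_t\|_1\le-\langle b(\mu_t),v_t\rangle+\eta. \tag{5}
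$$

For the $\mu$-side, we use $\log Z\le Z-1$ and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ to obtain

$$
\frac{H_{t+1}-H_t}{\beta}=\langle h_t,\mu^*\rangle+\frac{\log Z_t}{\beta}\le\langle h_t,\mu^*-\mu_t\rangle+\beta\sum_k\mu_{t,k}h_{t,k}^2 .
$$

Since $(\hat I-\gamma P)^\top(\mu^*-\mu_t)=b(\mu_t)-b(\mu^*)=b(\mu_t)$, Lemma 1 yields

$$
\frac{\mathbb E_tH_{t+1}-H_t}{\beta}\le\langle b(\mu_t),v_t\rangle-\langle r,\mu^*-\mu_t\rangle+\eta. \tag{6}
$$

Adding (5) and (6) proves the lemma. ∎

Next we bound the imbalance of the output by the total overflow.

**Lemma 3 (Conservation).**

$$
T\,\mathbb E\|b(\bar\mu)\|_1\le\sum_{t=1}^T\mathbb E\|o_t\|_1+\frac{4MS}{\eta}+\sqrt{2ST}.
$$

*Proof.* Let $\xi_t=b(\mu_t)-g_t$. Because $b$ is affine, summing (4) gives

$$
T\,b(\bar\mu)=\sum_{t=1}^T(g_t+\xi_t)=-\sum_{t=1}^To_t+\frac{v_1-v_{T+1}}{\eta}+\sum_{t=1}^T\xi_t .
$$

The iterates lie in $[-2M,2M]^{\mathcal S}$, so $\|v_1-v_{T+1}\|_1\le4MS$. By Lemma 1, the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|_2^2\le\mathbb E\|g_t\|_2^2\le2$. Cauchy–Schwarz and the orthogonality of martingale differences give

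$$
\mathbb E\Big\|\sum_{t=1}^T\xi_t\Big\|_1\le\Big(S\,\mathbb E\Big\|\sum_{t=1}^T\xi_t\Big\|_2^2\Big)^{1/2}=\Big(S\sum_{t=1}^T\mathbb E\|\xi_t\|_2^2\Big)^{1/2}\le\sqrt{2ST}.
$$

The triangle inequality completes the proof. ∎

*Proof of Theorem 3.* Take expectations in Lemma 2 and sum over $t=0,\dots,T$. The left side at $t=0$ is at least $-1$, and $\Phi_{T+1}\ge0$. Therefore

$$
T\,\mathbb E\langle r,\mu^*-\bar\mu\rangle+2M\sum_{t=1}^T\mathbb E\|o_t\|_1\le\Phi_0+1+2\eta(T+1)\le\Phi_0+3+2\eta T .
$$

It follows that

$$
\begin{aligned}
T\,\mathbb E\big[\langle r,\mu^*-\bar\mu\rangle+2M\|b(\bar\mu)\|_1\big]
&\overset{(i)}{\le}2\eta T+\Big(\Phi_0+3+\frac{8M^2S}{\eta}\Big)+\sqrt{8M^2ST}\\
&\overset{(ii)}{\le}2\eta T+\frac{M^2A(13+25\log A)}{\eta}+\sqrt{8M^2AT}\\
&\overset{(iii)}{\le}4\eta T .
\end{aligned}
$$

Here $(i)$ is Lemma 3. Step $(ii)$ uses $\Phi_0\le(2M^2S+25M^2A\log A)/\eta$, together with $S\le A$ and $1\le M^2A/\eta$. Step $(iii)$ uses $\eta^2T\ge25M^2A(1+\log A)$, which makes each of the last two terms at most $\eta T$. ∎

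## 4 Mixing AMDPs and DMDPs

It remains to show that the penalty in Theorem 3 covers the cost of rounding. Throughout this section, $M=2t_{\rm mix}$ for AMDPs and $M=(1-\gamma)^{-1}$ for DMDPs.

### 4.1 Bound on Distance to Stationarity

**Lemma 4.** *For every policy $\pi$ and every $\lambda\in\Delta^{\mathcal S}$,*

$$
\|\lambda-\nu^\pi\|_1\le M\,\|b(\lambda\circ\pi)\|_1 .
$$

*Proof.* Let $x=\lambda-\nu^\pi$ and $d=b(\lambda\circ\pi)$. By (3) we have $d=Qx-x$, so for every $m\ge1$,

$$
\|x\|_1=\Big\|Q^mx-\sum_{s=0}^{m-1}Q^sd\Big\|_1\le\|Q^mx\|_1+m\|d\|_1 .
$$

For a DMDP, take $m=1$ and use $\|Qx\|_1\le\gamma\|x\|_1$. For an AMDP, take $m\le t_{\rm mix}$ from Assumption A and use (1), which applies because the entries of $x$ sum to zero. Rearranging gives the claim in both cases. ∎

### 4.2 Rounding to Optimal Policy

*Proof of Theorems 1 and 2.* Both theorems set $\eta=\kappa\epsilon/4$. Fix any policy $\sigma$ and let $\mu^*=\nu^\sigma\circ\sigma$. By (2) and (3), $b(\mu^*)=0$ and $\langle r,\mu^*\rangle=\kappa\bar v^\sigma$.

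Write $\bar\mu=\lambda\circ\pi$, where $\lambda$ is the state marginal of $\bar\mu$ and $\pi$ is the returned policy. On every run,

$$
\kappa(\bar v^\sigma-\bar v^\pi)\overset{(i)}{=}\langle r,\mu^*-\bar\mu\rangle+\langle r^\pi,\lambda-\nu^\pi\rangle\overset{(ii)}{\le}\langle r,\mu^*-\bar\mu\rangle+M\|b(\bar\mu)\|_1,
$$

where $(i)$ uses (2) and (3), and $(ii)$ uses $\|r^\pi\|_\infty\le1$ and Lemma 4. By Theorem 3, the right side has expectation at most $4\eta=\kappa\epsilon$. Taking the supremum over $\sigma$ gives $\mathbb E\,\bar v^\pi\ge\bar v^*-\epsilon$.

The algorithm draws $2T$ transitions, where

$$
T=\begin{cases}
\lceil1600\,t_{\rm mix}^2\,A(1+\log A)\,\epsilon^{-2}\rceil&\text{for AMDPs},\\[2pt]
\lceil400\,(1-\gamma)^{-4}A(1+\log A)\,\epsilon^{-2}\rceil&\text{for DMDPs}.
\end{cases}
$$

These are the claimed bounds. ∎

## 5 Conclusion

The guarantees of Jin and Sidford follow from a drift inequality, a telescoping identity and a contraction estimate. The box radius $2M$ acts as the price of a unit of flow imbalance, and Lemma 4 shows that this price covers the rounding loss.

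Lemma 1 bounds the second moment of $h_t$ by its worst case. We leave open whether a variance-sensitive drift argument gives a better dependence on $t_{\rm mix}$ or $(1-\gamma)^{-1}$ for a method of this kind.

## References

[1] Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. *ICML*, 2020. arXiv:2008.12776.

[2] C.-A. Cheng, R. Tachet des Combes, B. Boots and G. Gordon. A reduction from reinforcement learning to no-regret online learning. *AISTATS*, 2020. arXiv:1911.05873.

[3] G. Neu and N. Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. *ICML*, 2024. arXiv:2402.13903.

[4] M. Wang. Primal-dual $\pi$ learning: Sample complexity and sublinear run time for ergodic Markov decision problems. arXiv:1710.06100, 2017.

[5] J. Bas-Serrano and G. Neu. Faster saddle-point optimization for solving large-scale Markov decision processes. *L4DC*, 2020. arXiv:1909.10904.

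[6] E. Seneta. Perturbation of the stationary distribution measured by ergodicity coefficients. *Advances in Applied Probability* 20, 1988.

[7] A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

[8] S. Wang, J. Blanchet and P. Glynn. Optimal sample complexity for average reward Markov decision processes. *ICLR*, 2024.

[9] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

[10] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[11] M. J. Neely. Opportunistic learning for Markov decision systems with application to smart robots. arXiv:2408.05322, 2024.

[12] V. Valls and D. J. Leith. Max-weight revisited: Sequences of non-convex optimisations solving convex optimisations. arXiv:1406.0899, 2014.

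[13] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[14] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
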